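# How Far Can Rényi Accountants Beat Lossless Accountants?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a mechanism run on fixed-size random batches under replace adjacency, lossless accountants (privacy loss distributions, $f$-DP) give the best possible guarantee for one iteration. Bok recently showed that over many iterations of DP-SGD, a Rényi accountant can nevertheless do better. When does this happen, and by how much? We answer both questions for accountants that, like the lossless ones, use only the privacy curve of the base mechanism. If lossless accountants certify at most $T$ iterations at level $(\varepsilon,\delta)$, then no valid accountant of this kind certifies more than $\frac43T+o(T)$. This holds uniformly over all privacy curves, subsampling rates, $\varepsilon\ge0$ and $\delta<1/2$. The constant $4/3$ is sharp, and a Rényi accountant attains it in the limit. We also show that lossless accountants are exact if the base privacy loss is at least as likely to be zero as to be negative. Otherwise, a Rényi accountant eventually beats them, provided some Rényi divergence is finite. Finally, for every choice of parameters, Bok's bound is violated by a mechanism that satisfies the same Gaussian DP guarantee.

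## 1 Introduction

Many differentially private (DP) algorithms repeatedly draw a batch of fixed size and apply a private *base mechanism* to it. The standard analysis has two steps. It converts the privacy curve of the base mechanism into a dominating pair for one iteration, and then composes that pair with itself [DRS22, ZDW22]. Each step is optimal in isolation. Following [Bok26], we call the resulting procedures *lossless accountants*.

The two steps together need not be optimal, because different parts of the dominating pair come from different worst cases. Bok [Bok26] exploited this for differentially private stochastic gradient descent (DP-SGD). That work bounds the Rényi divergence of one iteration by optimizing over isosceles configurations of three Gaussians, and obtains better $(\varepsilon,\delta)$ guarantees than lossless accountants in many settings.

The mismatch behind this improvement also occurs for other base mechanisms. This raises the possibility that a better general subsampling theorem, perhaps based on another divergence, would give much larger savings. We ask: how much can any such theorem gain?

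### 1.1 Our contributions

We show that the answer is a factor of $4/3$ in the number of iterations (Section 4). For every privacy curve we construct one base mechanism that obeys it and has the following property. After subsampling, $\frac43T+O(T^{13/14})$ of its iterations leak at least what lossless accountants report for $T$ iterations, simultaneously at all $\varepsilon\ge0$ and $\delta<1/2$. The implied constant is universal, and there is no slack in $\varepsilon$ or $\delta$. The same mechanism shows that the optimal Rényi DP bound is always at least $3/4$ of the Rényi divergence of the lossless pair.

We then characterize the curves for which a gain is possible, and find the optimal Rényi DP bound for subsampled pure DP mechanisms (Section 5). For $(\log2)$-DP mechanisms, this bound attains the factor $4/3$ (Section 6.1). For Gaussian DP, the optimal bound lies strictly between Bok's bound and the lossless one, at every order, rate and noise level (Section 6.2). Thus Bok's improvement extends to all Gaussian DP mechanisms in part, but never in full.

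Conceptually, subsampling involves three output distributions, while a privacy curve constrains only two at a time. Realizing the lossless pair requires a separate region of outputs favoring each of the three distributions. Most curves leave too little probability mass for all three regions, and this shortage is the source of the gain.

### 1.2 Related work

**Subsampling without replacement.** The optimal one-step $(\varepsilon,\delta)$ bound is due to [BBG18], and its forms for $f$-DP and dominating pairs to [DRS22, ZDW22]. These tightness results do not cover composition, a difficulty emphasized by [LRKS25]. The reduction to three distributions appears in [WBK19], which gives general Rényi upper bounds and a lower bound in which two of the distributions coincide. That example yields a factor of $2$ in our problem (Lemma 2). Bounds for specific mechanisms are given in [BEBP24, Bok26] for Gaussian noise and in [SSKG24] for binary randomized response. We know of no earlier sharp comparison under composition for general curves.

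**Extremal mechanisms.** Binary randomized response is extremal for composition without subsampling [KOV15]. Composition over a class with no single worst case was studied for exponential mechanisms in [DDR20]. We use the staircase decomposition of [KOV16] and the classical representation of symmetric channels as mixtures of binary ones [RU08].

**Comparison of experiments.** For generic bounded pairs, strict Rényi domination implies Blackwell domination in large samples [MPST21]. The sample size there depends on the pairs, whereas we need a uniform statement. We combine Lindeberg's replacement method with the idea that independent noise can create stochastic dominance [PST20].

### 1.3 Notations

We write $x_+=x\vee0$, where $\vee$ and $\wedge$ denote maximum and minimum. The subsampling rate is $p=b/n\in(0,1)$, and $q\triangleq1-p$. Constants in $O(\cdot)$ are universal.

## 2 Preliminaries

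### 2.1 Pairs of distributions

For a pair $X=(P,Q)$ and $\gamma\ge0$, define the hockey-stick divergence and its excess over the trivial pair by
$$H_X(\gamma)\triangleq\int(\mathrm dP-\gamma\,\mathrm dQ)_+,\qquad e_X(\gamma)\triangleq H_X(\gamma)-(1-\gamma)_+ .$$
Write $X\succeq Y$ if $H_X\ge H_Y$ everywhere. This holds whenever $Y$ is a post-processing of $X$. The reversed pair $X^{-1}=(Q,P)$ satisfies $e_{X^{-1}}(\gamma)=\gamma e_X(1/\gamma)$. We call $X$ *symmetric* if $H_X=H_{X^{-1}}$. The *privacy loss* of $X$ is $\log(\mathrm dP/\mathrm dQ)$, evaluated under $P$.

In a *labelled mixture*, a pair is selected at random and its label is released with the output. The function $e_X$ is linear under such mixtures. The thinned pair $\theta\cdot X$ runs $X$ with probability $\theta$ and otherwise outputs $\bot$, so $e_{\theta\cdot X}=\theta e_X$.

**Fact 1.** Let $X,X',Y$ be pairs.

(a) $H_{X\otimes Y}(\gamma)=\mathbb E\,H_X(\gamma e^{-L})$, where $L$ is the privacy loss of $Y$. Hence $H_X\ge\theta H_{X'}$ implies $H_{X\otimes Y}\ge\theta H_{X'\otimes Y}$.

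(b) For $\alpha>1$, the Rényi divergence $D_\alpha$ satisfies
$$F_\alpha(X)\triangleq e^{(\alpha-1)D_\alpha(X)}=1+\alpha(\alpha-1)\int_0^\infty e_X(\gamma)\gamma^{\alpha-2}\,\mathrm d\gamma .$$

Part (a) is Fubini's theorem, and (b) is Taylor's formula for $x^\alpha$ at $1$.

Let $B_a$ be binary randomized response with privacy loss $\pm a$. Every symmetric pair has the same $H$ as a labelled mixture of pairs $B_{\log r}$. Indeed, let $\pi$ be the law of $r=\exp|\log(\mathrm dP/\mathrm dQ)|\in[1,\infty]$ under $(P+Q)/2$. Averaging $H_X$ and $H_{X^{-1}}$ gives
$$H_X(t)=\int\frac{(r-t)_+}{r+1}\,\pi(\mathrm dr),\qquad t\ge1. \tag{1}$$
Throughout, expressions at $r=\infty$ are understood as limits.

### 2.2 Subsampled mechanisms and their accountants

Fix a symmetric pair $X_0=(P_0,Q_0)$. Let $h\triangleq H_{X_0}$ be its privacy curve and $\pi$ its mixing measure in (1).

**Definition 1 (Subsampled $h$-private mechanisms).** A mechanism $\mathcal M$ on unordered batches of size $b$ is *$h$-private* if $H_{(\mathcal M(B),\mathcal M(B'))}(t)\le h(t)$ for all $t\ge1$ and all batches $B,B'$ that differ by replacing one record. Its subsampled version applies $\mathcal M$ to $b$ of the $n$ records, drawn uniformly without replacement.

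This is $f$-DP for the trade-off function $f$ of $X_0$. Let $\delta_N^*(\varepsilon)$ be the smallest $\delta$ such that every adaptive composition of $N$ subsampled $h$-private mechanisms is $(\varepsilon,\delta)$-DP. No valid accountant that sees only $h$ and the sampling scheme can report a smaller value.

**Fact 2 (Lossless accountants; [DRS22], [ZDW22, Corollary 32]).** Let $C$ be the symmetric pair with
$$H_C(1+p(t-1))=p\,h(t),\qquad t\ge1.$$
Then $C$ dominates every subsampled $h$-private mechanism, and $\delta^*_T(\varepsilon)\le\delta^{\mathrm L}_T(\varepsilon)\triangleq H_{C^{\otimes T}}(e^\varepsilon)$.

Let $\rho^*_\alpha$ be the smallest order-$\alpha$ Rényi DP bound valid for all subsampled $h$-private mechanisms. Rényi composition and conversion [Mir17, Propositions 1 and 3] give
$$\delta_T^*(\varepsilon)\le\delta_T^{\mathrm R}(\varepsilon)\triangleq\inf_{\alpha>1}e^{(\alpha-1)(T\rho_\alpha^*-\varepsilon)} .$$
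For a target $(\varepsilon,\delta)$, let $T_*$, $T_{\mathrm L}$ and $T_{\mathrm R}$ be the largest numbers of iterations for which $\delta^*_T(\varepsilon)$, $\delta_T^{\mathrm L}(\varepsilon)$ and $\delta_T^{\mathrm R}(\varepsilon)$, respectively, are at most $\delta$. Then $T_{\mathrm L}\vee T_{\mathrm R}\le T_*$.

## 3 Worst-case triples for subsampled mechanisms

Which pairs can one iteration produce? Call a triple $(P,Q,R)$ *admissible* if each of its six ordered pairs satisfies $H(t)\le h(t)$ for $t\ge1$. Its *subsampled pair* is $(qR+pP,\;qR+pQ)$. The following reduction follows [WBK19].

**Lemma 1.** If $X_1,\dots,X_N$ are subsampled pairs of admissible triples, then $\delta_N^*(\varepsilon)\ge H_{X_1\otimes\cdots\otimes X_N}(e^\varepsilon)$. Moreover, $\rho_\alpha^*$ is the supremum of $D_\alpha$ over such pairs.

*Proof.* Given a triple, use records in $\{0,1,2\}$. Output a sample from $P$ if the batch contains a $1$, from $Q$ if it contains a $2$ but no $1$, and from $R$ otherwise. This mechanism is $h$-private. On the datasets $(1,0,\dots,0)$ and $(2,0,\dots,0)$ it produces the subsampled pair. This proves both lower bounds.

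Conversely, suppose two datasets differ at index $i$. Draw $b-1$ other indices and one further index $j\neq i$, all distinct. Complete the batch with $i$ with probability $p$, and with $j$ otherwise. Conditionally on the drawn indices, the outputs form the subsampled pair of an admissible triple. Joint convexity of $F_\alpha$ gives the upper bound. ∎

If the triple has densities $x,y,z$ and $\gamma=1+p(t-1)$, then
$$(qz+px)-\gamma(qz+py)=p\Big[\frac\gamma t(x-ty)+\Big(1-\frac\gamma t\Big)(x-tz)\Big]. \tag{2}$$
This gives a simple baseline.

**Lemma 2.** $\delta^*_{2T}(\varepsilon)\ge\delta_T^{\mathrm L}(\varepsilon)$.

*Proof.* Let $V$ be the subsampled pair of $(P_0,Q_0,Q_0)$. By (2), $H_V=H_C$ on $[1,\infty)$. The triple $(Q_0,P_0,Q_0)$ gives $V^{-1}$, and $H_{V^{-1}}=H_C$ on $[0,1]$. Thus $V\otimes V^{-1}\succeq C$, and we apply Fact 1(a) and Lemma 1. ∎

To do better, we work with one component of (1) at a time. Put $s\triangleq1+p(r-1)$. By Fact 2, $C$ can be taken to be the labelled $\pi$-mixture of
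$$C_r\triangleq\Big(\frac{(s,1,r-s)}{r+1},\ \frac{(1,s,r-s)}{r+1}\Big).$$
We use two triples with odds $r$.

- **The binary triple** has $P=\frac{(r,1)}{r+1}$ and $Q=R=\frac{(1,r)}{r+1}$. Its pairwise curves are at most $\frac{(r-t)_+}{r+1}$. Its subsampled pair is $V_r\triangleq\big(\frac{(s,\,r+1-s)}{r+1},\frac{(1,r)}{r+1}\big)$.
- **The ternary triple** has $P,Q,R$ equal to $\frac{(r,1,1)}{r+2},\frac{(1,r,1)}{r+2},\frac{(1,1,r)}{r+2}$. Its pairwise curves equal $\frac{(r-t)_+}{r+2}$. Its subsampled pair has excess $\frac{r+1}{r+2}e_{C_r}$.

## 4 A lower bound for all accountants

### 4.1 The factor 4/3

**Theorem 1.** There is a universal constant $K$ with the following property. For all $h$, $p$ and $T\ge1$, there is $N\le\frac43T+KT^{13/14}$ such that
$$\delta_N^*(\varepsilon)\ge\delta_T^{\mathrm L}(\varepsilon)\wedge\tfrac12\qquad\text{for all }\varepsilon\ge0 .$$

*Proof sketch.* Section 4.2 constructs a subsampled pair $A$ that is at least as informative as $\frac34\cdot C$ when tested against increasing weights. We tensor both pairs with an auxiliary pair that smooths the privacy loss. This turns the weighted comparison into a pointwise one with a small relative error. A single copy of the auxiliary pair serves all iterations, and $o(T)$ further copies of $A$ simulate it. Finally, a growth inequality for composition removes the remaining error in $\delta$. See Appendix A.1 for the complete proof.

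Taking $T=T_{\mathrm L}+1$ gives the operational form.

**Corollary 1.** For all $h$, $p$, $\varepsilon\ge0$ and $\delta<1/2$,
$$T_{\mathrm L}\le T_*\le\tfrac43T_{\mathrm L}+O\big((T_{\mathrm L}+1)^{13/14}\big).$$

### 4.2 The construction

Choose $r_1$ with $\pi([1,r_1))\le\frac13\le\pi([1,r_1])$, and let $r_0\triangleq r_1\wedge2$. Split $\pi=\pi_-+\pi_+$, with $\pi_-$ supported on $[1,r_0]$ and $\pi_+$ on $[r_0,\infty]$, as follows. If $r_1<2$, give $\pi_-$ mass exactly $1/3$, splitting an atom if needed. Otherwise let $\pi_-$ be the restriction of $\pi$ to $[1,2)$, which has mass at most $1/3$.

Form a labelled mixture of triples that uses
$$\text{ternary triples with weight }\ \frac34\cdot\frac{r+2}{r+1}\,\pi_+(\mathrm dr),\qquad \text{binary triples with weight }\ \frac34\cdot\frac{2r}{r+1}\,\pi_-(\mathrm dr),$$
and outputs $\bot$ with the remaining probability.

These weights total at most one. With the decreasing function $g(r)=\frac{2-r}{r+1}$, the total is
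$$1+\frac14\int g\,\mathrm d\pi_+-\frac12\int g\,\mathrm d\pi_-\le1+g(r_0)\Big(\frac{|\pi_+|}4-\frac{|\pi_-|}2\Big)=1,$$
because either $g(r_0)=0$ or $|\pi_+|=2|\pi_-|$. The triple is admissible by (1), since $\frac34\cdot\frac{2r}{r+1}\le1$ for $r\le2$. Its subsampled pair $A$ satisfies
$$e_A=\frac34e_C+\frac34\int k_r\,\pi_-(\mathrm dr),\qquad k_r\triangleq\frac{2r}{r+1}e_{V_r}-e_{C_r}. \tag{3}$$

**Lemma 3.** Let $r\in[1,2]$. Then $k_r$ vanishes outside $[1/s,s]$. For continuous $W\ge0$ on this interval, the integral $\int k_r(\gamma)W(\gamma)\,\mathrm d\gamma/\gamma$ is nonnegative if $W$ is nondecreasing. In general, it is at least $-\frac12(\log s)^2(\max W-\min W)$.

*Proof.* Put $d=s-1$. For $\gamma\ge1$, both $(r+1)e_{C_r}$ and $(r+1)e_{V_r}$ equal $(s-\gamma)_+$. For $\gamma=1-v\le1$, they equal $(d-sv)_+$ and $(d-rv)_+$, respectively. Since $s\le r$, we obtain the support claim and $|k_r|\le e_{C_r}$.

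Furthermore, $k_r\ge0$ on $[1,s]$, while $k_r(1-v)$ is nonincreasing for $v\le d/r$ and nonpositive afterwards. Hence there is $\gamma_r\in[1/s,1]$ with $k_r\le0$ to its left and $k_r\ge0$ to its right.

Integrating the three pieces above against $\mathrm d\gamma/\gamma$ gives, in order,
$$I_+=s\log s-d,\qquad I_s=d-\log s\le\frac{d^2}2,\qquad I_r\ge\frac{d^2}{2r}.$$
Also $I_+-I_s=(s+1)\log s-2(s-1)\ge0$. Therefore
$$(r+1)^2\int k_r\,\frac{\mathrm d\gamma}\gamma=(r-1)(I_+-I_s)+2(rI_r-I_s)\ge0 .$$
It follows that
$$\int k_rW\,\frac{\mathrm d\gamma}\gamma\ge\int k_r\,\big(W-W(\gamma_r)\big)\frac{\mathrm d\gamma}\gamma .$$
For nondecreasing $W$, the last integrand is nonnegative. For general $W$, use $\int|k_r|\,\mathrm d\gamma/\gamma\le\frac{d\log s}{r+1}\le\frac12(\log s)^2$. ∎

This already limits Rényi accountants, with no lower-order term.

**Corollary 2.** For all $h$, $p$ and $\alpha>1$, we have $\frac34D_\alpha(C)\le\rho_\alpha^*\le D_\alpha(C)$.

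*Proof.* Apply Lemma 3 with $W(\gamma)=\gamma^{\alpha-1}$. By (3) and Fact 1(b),
$$F_\alpha(A)\ge\tfrac14+\tfrac34F_\alpha(C)\ge F_\alpha(C)^{3/4}.$$
The upper bound follows from Fact 2. ∎

## 5 The optimal Rényi DP bound

### 5.1 Characterization of when lossless accountants can be beaten

Let $L$ be the privacy loss of $X_0$, and define
$$\pi_0\triangleq\mathbb P(L=0)=\pi(\{1\}),\qquad c\triangleq\mathbb P(L<0)=\int_{(1,\infty)}\frac{\pi(\mathrm dr)}{r+1}.$$
Both are determined by the curve, since (1) gives
$$c=-h'(1+),\qquad \pi_0+2c+h(1)=1. \tag{4}$$

**Theorem 2.** Fix $h$ and $p$.

(a) If $\pi_0\ge c$, then $\delta_T^*(\varepsilon)=\delta_T^{\mathrm L}(\varepsilon)$ for all $T$ and $\varepsilon$.

(b) If $\pi_0<c$, then $\rho_\alpha^*<D_\alpha(C)$ at every $\alpha>1$ for which $D_\alpha(C)$ is finite. If there is such an order, then for every $\delta\in(0,1)$,
$$\liminf_{\varepsilon\to\infty}T_{\mathrm R}/T_{\mathrm L}>1 .$$

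The proof is in Appendix A.2. The criterion does not depend on $p$. The curves of $k$-ary randomized response with $k\ge3$ fall under (a). The Gaussian, Laplace and pure DP curves have $\pi_0=0$ and fall under (b).

### 5.2 An explicit formula for pure DP

**Proposition 1.** Let $h(t)=\frac{(r-t)_+}{r+1}$ for $t\ge 1$ be the curve of $(\log r)$-DP, where $1<r<\infty$. With $s=1+p(r-1)$, for every $\alpha>1$,
$$e^{(\alpha-1)\rho_\alpha^*}=\frac{s^\alpha+r^{1-\alpha}(r+1-s)^\alpha}{r+1}\ \vee\ \frac{s^\alpha+s^{1-\alpha}+r+1-s}{r+2}. \tag{5}$$

The proof is in Appendix A.3. The two terms come from the binary and ternary triples.

## 6 Asymptotic comparisons

### 6.1 Comparison with lossless accountants

For fixed $r$ and $\alpha$, expanding (5) as $p\to0$ gives
$$\rho_\alpha^*\sim\frac{\alpha p^2(r-1)^2}2\Big(\frac1r\vee\frac2{r+2}\Big),\qquad D_\alpha(C)\sim\frac{\alpha p^2(r-1)^2}{r+1}. \tag{6}$$
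The ratio tends to $\frac{2r}{r+1}\wedge\frac{r+2}{r+1}$, which equals $4/3$ at $r=2$. This gain survives conversion to $(\varepsilon,\delta)$-DP.

**Corollary 3 (Sharpness).** Let $h$ be the curve of $(\log2)$-DP. For every $\varepsilon>0$ and $1<\kappa<4/3$, there is $\delta\in(0,1/2)$ such that $T_{\mathrm R}\ge\kappa T_{\mathrm L}$ for all sufficiently small $p$. Moreover, $T_{\mathrm L}\to\infty$ as $p\to0$.

*Proof.* Fix $\nu>0$ and put $T=\lceil\nu/p^2\rceil$. The privacy loss of $C$ equals $\log(1+p)$ with probability $(1+p)/3$, equals $-\log(1+p)$ with probability $1/3$, and is otherwise zero. By the central limit theorem,
$$\delta_T^{\mathrm L}(\varepsilon)\to\delta_\nu\triangleq\mathbb E(1-e^{\varepsilon-Z})_+,\qquad Z\sim\mathcal N(\nu/3,\,2\nu/3).$$
Gaussian tail estimates give $\nu\log\delta_\nu\to-3\varepsilon^2/4$ as $\nu\to0$.

For $N=\lceil\kappa T\rceil$, (6) gives $N\rho_\alpha^*\to\alpha\kappa\nu/4$. Taking $\alpha=1+2\varepsilon/(\kappa\nu)$ yields
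$$\limsup_{p\to0}\delta_N^{\mathrm R}(\varepsilon)\le\exp\Big(\frac\varepsilon2-\frac{\varepsilon^2}{\kappa\nu}\Big).$$
Since $1/\kappa>3/4$, for small $\nu$ this bound is less than $\delta_\nu$, and $\delta_\nu<1/2$. Choose $\delta$ strictly between the bound and $\delta_\nu$. Then $T_{\mathrm L}<T$ and $T_{\mathrm R}\ge N$ for small $p$. Finally, $\delta_m^{\mathrm L}(\varepsilon)\le mp$ for every $m$, so $T_{\mathrm L}\to\infty$. ∎

### 6.2 Comparison between Rényi accountants

Let $h$ be the curve of $\Delta$-Gaussian DP, so that $X_0=(\mathcal N(\Delta,1),\mathcal N(0,1))$. DP-SGD with noise multiplier $\sigma$ has $\Delta=2/\sigma$. The bound $\rho(\alpha,p,\Delta)$ of [Bok26, Theorem 1] is the maximum, over $u\in[0,1/2]$, of $D_\alpha$ for the subsampled pair of
$$P=\mathcal N\big(\Delta(1,0),I_2\big),\qquad Q=\mathcal N\big(\Delta(u,\sqrt{2u-u^2}),I_2\big),\qquad R=\mathcal N(0,I_2). \tag{7}$$
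Without subsampling, the Gaussian mechanism is by definition the worst case for Gaussian DP. One might therefore expect this bound to cover the whole class, but it never does.

**Proposition 2.** For all $\alpha>1$, $p\in(0,1)$ and $\Delta>0$,
$$\rho(\alpha,p,\Delta)<\rho_\alpha^*<D_\alpha(C).$$

The proof is in Appendix A.4. The first gap can be substantial. Take $\sigma=2$ and $p\to0$, and measure divergences in units of $\alpha p^2/2$. The formulas in [Bok26, Section 6] give about $2.14$ for $\rho$ and $2.92$ for the lossless pair. Their ratio is about $1.37$, which exceeds the limit in Corollary 2.

For an explicit example, let $x,y$ be the densities of $\mathcal N(\pm\frac12,1)$. Let $z=x\vee y$ on $[-\tau,\tau]$ and $z=x\wedge y$ elsewhere, where $\tau\approx1.23$ makes $z$ a density. This triple is admissible because $z\in\{x,y\}$ pointwise. Its value in the same units is $\int(x-y)^2/z\approx2.65$. So at this noise level, most of Bok's gain depends on the joint geometry of the three Gaussians.

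## 7 Discussion

Among accountants that see only the base privacy curve, the largest asymptotic gain over lossless accounting is $4/3$, and Rényi divergences already achieve it. A larger gain requires more information about the mechanism. Theorem 1 does not restrict accountants that use such information, as Bok's does.

We have not optimized the term $T^{13/14}$. At moderate $T$, Lemma 2 and Corollary 2 are the more informative bounds, and it would be interesting to know whether $\frac43T+O(1)$ iterations suffice. The exact value of $\rho_\alpha^*$ for Gaussian DP also remains open.

## AI use

This paper was written by an AI system. The proofs have not been machine-checked. The decimal values in Section 6.2 are illustrations and are not used in any proof.

## A Deferred details for proofs

### A.1 Proof of Theorem 1

We use two lemmas, proved below. The first establishes the theorem up to a small relative error in $\delta$.

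**Lemma 4.** For $T$ larger than a universal constant, there is $N\le\frac43T+O(T^{11/12}\log T)$ such that
$$H_{A^{\otimes N}}(\gamma)\ge\big(1-O(T^{-3/8})\big)H_{C^{\otimes T}}(\gamma)\qquad\text{for all }\gamma\ge0 .$$

The second shows that further composition increases $\delta$ by a definite factor.

**Lemma 5.** Let $X$ be any symmetric pair, let $\gamma\ge1$, and put $\delta_m=H_{X^{\otimes m}}(\gamma)$. For all $m\ge1$,
$$\delta_{m+3}(1-\delta_{m+3})\le O(m^5)\,(\delta_{m+4}-\delta_m).$$

Put $m=\lceil T^{1/14}\rceil$, $j=\lceil T/m\rceil$ and $T'=(m+4)j=T+O(T^{13/14})$. Apply Lemma 5 to $X=C^{\otimes j}$, distinguishing whether $\delta_{m+3}\ge3/4$. Since $mj\ge T$, there is a universal $c_0>0$ with
$$\delta_{T'}^{\mathrm L}(\varepsilon)\ge\tfrac34\wedge\big(1+c_0T^{-5/14}\big)\delta_T^{\mathrm L}(\varepsilon).$$
Lemmas 1 and 4, applied at $T'$, give $N\le\frac43T+O(T^{13/14})$ with
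$$\delta_N^*(\varepsilon)\ge\big(1-O(T^{-3/8})\big)\delta_{T'}^{\mathrm L}(\varepsilon).$$
Since $3/8>5/14$, the theorem follows for $T$ above a universal constant. For smaller $T$, use Lemma 2 and enlarge $K$. ∎

#### A.1.1 Proof of Lemma 4

Let $E\triangleq\frac34\cdot C$, and set
$$J=\lceil T^{11/12}\rceil\ge16,\qquad m=\lceil4T/3\rceil+J,\qquad a=\log(1+p(r_0-1))\le\log2 .$$
The pair $E^{\otimes m}$ runs a $\mathrm{Bin}(m,3/4)$ number of copies of $C$. By Chebyshev's inequality, this number is less than $T$ with probability at most $m/(3J^2)$. Hence
$$H_{E^{\otimes m}}\ge\Big(1-\frac m{3J^2}\Big)H_{C^{\otimes T}}. \tag{8}$$
If $a=0$, then $e_A=e_E$ by (3), and we are done. Assume $a>0$.

**The auxiliary pair.** Let $M=\lceil\sqrt J\vee aJ\rceil\ge4$ and $w=Ma$. Let $U$ have the triangular density $\omega(v)=(w-|v|)_+/w^2$, and put $\beta=\log\mathbb Ee^U\in[0,w]$. Define $\Lambda$ to be the pair with densities $\omega(v)$ and $e^{v-\beta}\omega(v)$. We claim that
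$$H_{A\otimes\Lambda}\ge(1-10J^{-3/2})\,H_{E\otimes\Lambda}. \tag{9}$$

This is trivial at $\gamma=0$. Fix $\gamma>0$ and put $y=\log\gamma-\beta$. By Fact 1(a) and (3),
$$H_{A\otimes\Lambda}(\gamma)-H_{E\otimes\Lambda}(\gamma)=\frac34\iint k_r(t)\,\omega(\log t-y)\,\frac{\mathrm dt}t\,\pi_-(\mathrm dr).$$
Only $|\log t|\le a$ contributes. If $y\ge a$, the weight is nondecreasing on this range, so the difference is nonnegative by Lemma 3.

Suppose $y<a$. The weight varies by at most $2a/w^2$ on this range, and $|\pi_-|\le1/3$. Lemma 3 therefore bounds the difference below by $-a^3/(4w^2)$. On the other hand, $\mathbb P(U\le-w/2)=1/8$ and $a\le w/4$, so
$$H_{E\otimes\Lambda}(\gamma)\ge H_\Lambda(\gamma)=\mathbb E(1-e^{y+U})_+\ge\frac{1-e^{-w/4}}8\ge\frac w{8(4+w)} .$$
The relative error is thus at most
$$\frac{2a^3(4+w)}{w^3}=\frac8{M^3}+\frac{2a}{M^2}\le10J^{-3/2},$$
where we used $M^2\ge aJ\cdot\sqrt J$. This proves (9).

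By Fact 1(a), we may replace copies of $A$ by $E$ one at a time, keeping the same copy of $\Lambda$. Discarding $\Lambda$ at the end gives
$$H_{A^{\otimes m}\otimes\Lambda}\ge(1-10mJ^{-3/2})\,H_{E^{\otimes m}}. \tag{10}$$

**Simulating the auxiliary pair.** The variable $e^{U-\beta}$ has mean one and lies in $[e^{-2w},e^{2w}]$. By convexity, moving its mass to the endpoints while preserving the mean can only increase $\mathbb E(1-\gamma e^{U-\beta})_+$. Thus $B_{2w}\succeq\Lambda$.

Next, $e_{C_r}$ is nondecreasing in $r$, because $C_r$ is symmetric and $e_{C_r}(1+p(t-1))=p\frac{(r-t)_+}{r+1}$ for $t\ge1$. Keeping only the ternary part of $A$ and using $|\pi_+|\ge2/3$, we get
$$e_A\ge\frac12e_{C_{r_0}}=\frac{e^a+1}{2(r_0+1)}\,e_{B_a}\ge\frac13e_{B_a}.$$
So $A\succeq\frac13\cdot B_a$.

In units of $a$, the cumulative privacy loss of copies of $\frac13\cdot B_a$ is a lazy nearest-neighbor walk on the integers. It moves with probability $1/3$, and each move has mean $\lambda=\tanh(a/2)\ge a/3$.

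From any starting point, the expected number of moves before the walk leaves $(-2M,2M)$ is at most $16M^2\wedge(4M/\lambda)$. Both bounds follow from optional stopping: each move increases the squared distance from $-2M$ by at least one in expectation, and increases the position by $\lambda$ in expectation. Since $M\le\frac54(\sqrt J\vee aJ)$, the expected exit time is at most $75J$.

Put $\ell=150J\lceil\log_2T\rceil$. Applying Markov's inequality to successive blocks of $150J$ steps, the walk exits by time $\ell$ with probability $\theta\ge1-1/T$. Output the side of exit, or $\bot$ if there is none. The two sides have likelihood ratios exactly $e^{\pm2w}$. By symmetry, $\bot$ has the same probability under both distributions. This post-processing therefore produces $\theta\cdot B_{2w}$, and
$$H_{A^{\otimes\ell}}\ge(1-1/T)\,H_\Lambda. \tag{11}$$

Combine (8), (10) and (11) using Fact 1(a), with $N=m+\ell$. The total relative error is at most $m/(3J^2)+10mJ^{-3/2}+1/T=O(T^{-3/8})$. ∎

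#### A.1.2 Proof of Lemma 5

Write $\gamma=e^\varepsilon$ and $G(a_1,\dots,a_m)\triangleq H_{B_{a_1}\otimes\cdots\otimes B_{a_m}}(\gamma)$. By (1), $\delta_m=\mathbb E\,G(a_1,\dots,a_m)$ for i.i.d. $a_i\in[0,\infty]$. The function $G$ is symmetric in its arguments, and it cannot decrease when an argument is increased or appended.

**Fixed arguments.** Suppose $a_1,\dots,a_m\le a$. Put $G=G(a_1,\dots,a_m)$ and $G'=G(a_1,\dots,a_m,a,a,a)$. We claim that
$$G(1-G)\le16m^2(G'-G). \tag{12}$$
If $a=\infty$, then $G'=1$ and the claim is clear. Otherwise let $(P,Q)=\bigotimes_iB_{a_i}$, with log-likelihood ratio $L$, and let $Y=B_a^{\otimes3}$.

For $0\le v\le2a$, the outcome with three positive signs shows that $e_Y(e^v)\ge(1-e^{-a})/8$. By symmetry, $e_Y(e^{-v})=e^{-v}e_Y(e^v)$. Fact 1(a) gives
$$G'-G=\mathbb E_P\,e_Y(e^{\varepsilon-L})\ge\frac{1-e^{-a}}8\Big[P(\varepsilon-2a<L\le\varepsilon)+\gamma Q(\varepsilon<L\le\varepsilon+2a)\Big]. \tag{13}$$

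Resampling one coordinate changes $L$ by at most $2a$. The Efron–Stein inequality for $\mathbf 1\{L>\varepsilon\}$, under $P$ and under $Q$, therefore gives
$$P(L>\varepsilon)P(L\le\varepsilon)\le mP(\varepsilon-2a<L\le\varepsilon),$$
$$Q(L>\varepsilon)Q(L\le\varepsilon)\le mQ(\varepsilon<L\le\varepsilon+2a).$$
Since $\varepsilon\ge0$, we have $Q(L\le\varepsilon)\ge1/2$. Since $L\le ma$, we also have
$$G\le m(1-e^{-a})P(L>\varepsilon),\qquad 1-G=P(L\le\varepsilon)+\gamma Q(L>\varepsilon).$$
Thus $G(1-G)$ is at most $2m^2(1-e^{-a})$ times the bracket in (13). This proves (12).

**Random arguments.** Let $G_+=G(a_1,\dots,a_{m+3})$, and let $G_-$ be the value of $G$ on the $m$ smallest arguments. By (12) and monotonicity,
$$G_+(1-G_+)\le G_-(1-G_-)+(G_+-G_-)\le17m^2(G_+-G_-).$$
The difference $G_+-G_-$ is one of the $\binom{m+3}3$ nonnegative differences obtained by deleting three arguments. For each fixed choice of three indices, the difference has mean $\delta_{m+3}-\delta_m$. Hence
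$$\mathbb E\,G_+(1-G_+)\le17m^2\binom{m+3}3(\delta_{m+3}-\delta_m).$$

Let $\widetilde G_+$ be obtained from $G_+$ by resampling $a_1$. Both are at most the value of $G$ on all $m+4$ arguments. By Efron–Stein,
$$\mathrm{Var}(G_+)\le(m+3)\,\mathbb E(G_+-\widetilde G_+)_+^2\le(m+3)(\delta_{m+4}-\delta_{m+3}).$$
Adding these bounds proves the lemma, because $\delta_{m+3}(1-\delta_{m+3})=\mathbb E\,G_+(1-G_+)+\mathrm{Var}(G_+)$. ∎

### A.2 Proof of Theorem 2

**Part (a).** Mix the ternary triples with weights $\frac{r+2}{r+1}\pi(\mathrm dr)$ over $r\in(1,\infty]$. The total weight is $1-\pi_0+c\le1$, and we output $\bot$ with the remaining probability. All pairwise curves equal $h$, and the subsampled pair has excess $e_C$. Lemma 1 and Fact 2 give the claim.

**Triples that realize $C$.** Suppose an admissible triple $(P,Q,R)$, with densities $x,y,z$, has a subsampled pair $X$ with $H_X=H_C$. We show that $\pi_0\ge c$.

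For $t>1$ and $\gamma=1+p(t-1)\in(1,t)$, identity (2) gives
$$H_X(\gamma)\le p\Big[\frac\gamma tH_{(P,Q)}(t)+\Big(1-\frac\gamma t\Big)H_{(P,R)}(t)\Big]\le p\,h(t).$$
Equality forces $H_{(P,Q)}(t)=h(t)$ and $(x-ty)(x-tz)\ge0$ almost everywhere. Taking all rational $t>1$, we find that almost everywhere either $x\le y\wedge z$ or $y=z$. Since $C$ is symmetric, the same conclusions hold with $P$ and $Q$ exchanged. Together they imply that the two smallest of $x,y,z$ are equal almost everywhere.

Let $\mu$ have density $x\wedge y\wedge z$. Let $\Omega_P,\Omega_Q,\Omega_R$ be the disjoint regions where $x,y,z$, respectively, is strictly largest. The three curves $H_{(P,Q)}$, $H_{(Q,P)}$ and $H_{(R,P)}$ all equal $1-|\mu|$ at $t=1$. Their right derivatives there are $-\mu(\Omega_P)$, $-\mu(\Omega_Q)$ and $-\mu(\Omega_R)$.

The first curve equals $h$ on $[1,\infty)$, so all three touch $h$ at $t=1$. They lie below $h$ afterwards, so each derivative is at most $h'(1+)=-c$. Hence $1-h(1)=|\mu|\ge3c$, which is $\pi_0\ge c$ by (4).

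**A uniform gap.** Now assume $\pi_0<c$. Represent a triple by the law of its densities with respect to $(P+Q+R)/3$, under that measure. These laws are exactly the probability measures on the simplex $\{x,y,z\ge0:x+y+z=3\}$ with mean $(1,1,1)$.

Every hockey-stick divergence under consideration is weakly continuous in this law. The admissible laws therefore form a compact set. By dominated convergence, the functional
$$\int_0^\infty\big(e_C(\gamma)-e_X(\gamma)\big)e^{-\gamma-1/\gamma}\,\mathrm d\gamma$$
is continuous on this set. Its integrand is continuous and nonnegative, and it is not identically zero by the previous step. So the functional has a minimum $\eta>0$.

Let $c_\alpha=\inf_{\gamma>0}\gamma^{\alpha-2}e^{\gamma+1/\gamma}$. This is positive, and it is at least one for $\alpha\in(1,3]$. By Fact 1(b) and Lemma 1,
$$e^{(\alpha-1)\rho_\alpha^*}\le F_\alpha(C)-\alpha(\alpha-1)c_\alpha\eta .$$
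This proves the first claim of (b).

If $D_\alpha(C)$ is finite for some $\alpha>1$, letting $\alpha\downarrow1$ gives $\limsup\rho_\alpha^*\le\mathrm{KL}(C)-\eta$. Fix $\alpha$ with $\rho_\alpha^*<\mathrm{KL}(C)$. As $\varepsilon\to\infty$ with $\delta$ fixed, the definition of $\delta^{\mathrm R}_T$ gives $T_{\mathrm R}\ge(1-o(1))\varepsilon/\rho_\alpha^*$. The law of large numbers for the privacy loss of $C$ gives $T_{\mathrm L}\le(1+o(1))\varepsilon/\mathrm{KL}(C)$. This proves the second claim. ∎

### A.3 Proof of Proposition 1

The binary and ternary triples are admissible and attain the two terms of (5). For the upper bound, take any admissible triple. Its subsampled pair has $F_\alpha=\int\varphi(x,y,z)$, where
$$\varphi(x,y,z)=(qz+px)^\alpha(qz+py)^{1-\alpha}$$
is convex and homogeneous of degree one.

Since $h(r)=0$, the vector $(x,y,z)/(x\wedge y\wedge z)$ lies in the cube $[1,r]^3$. As in [KOV16], write it as a convex combination of the vertices $v_I=\mathbf 1+(r-1)\mathbf 1_I$, for $I\subseteq\{1,2,3\}$. Integrating gives weights $\theta_I\ge0$ with
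$$F_\alpha\le\sum_I\theta_I\varphi(v_I),\qquad\sum_I\theta_Iv_I=(1,1,1).$$

The second identity implies that $\theta_{\{i\}}-\theta_{\{i\}^c}$ does not depend on $i$. Remove the smaller of these two weights from both, for each $i$. Apart from $\emptyset$ and $\{1,2,3\}$, the remaining weight is then uniform on the singletons or uniform on the two-element sets.

So the upper bound is a convex combination of values of $F_\alpha$ for the following triples: those with $P=Q$, the binary triple and its reversal, the ternary triple, and the triple formed by the two-element sets. The first kind has $F_\alpha=1$. It remains to exclude the last triple and the reversal.

Put $d=s-1$. The last triple has a symmetric subsampled pair whose excess at $\gamma\ge1$ is
$$\frac{\big(d-(r-d)(\gamma-1)\big)_+}{2r+1}\le\frac{\big(d-(\gamma-1)\big)_+}{r+2},$$
since $r-d\ge1$. It is therefore dominated by the subsampled pair of the ternary triple.

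For the reversal we use, as in [Bok26, Appendix A.1.1], that $\psi(t)=t^\alpha-t^{1-\alpha}$ is convex on $[1,\infty)$ with $\psi(1)=0$. With $s'=r/(r-d)\in(1,s]$,
$$F_\alpha(V_r)-F_\alpha(V_r^{-1})=\frac d{r+1}\Big(\frac{\psi(s)}{s-1}-\frac{\psi(s')}{s'-1}\Big)\ge0 .$$
This leaves the two terms in (5). ∎

### A.4 Proof of Proposition 2

The second inequality is Theorem 2(b). For the first, note that every triple (7) is admissible, since its means are pairwise within distance $\Delta$. It suffices to perturb the maximizing triple so that it stays admissible and $F_\alpha$ strictly increases.

**The case $u>0$.** The means of $P$ and $Q$ are linearly independent. Hence $(x,y)=(\mathrm dP/\mathrm dR,\mathrm dQ/\mathrm dR)$ has a smooth positive density $g$ on $(0,\infty)^2$ under $R$. We may replace the triple by $(xg,yg,g)$. Then
$$F_\alpha=\int\varphi g,\qquad\varphi(x,y)=(q+px)^\alpha(q+py)^{1-\alpha}.$$

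Consider the operator $\mathcal D=(x\partial_x+y\partial_y+1)\partial_x\partial_y$. It annihilates smooth functions of $x$ alone and of $y$ alone. By Euler's identity, it also annihilates smooth functions of the form $yf(x/y)$.

For a smooth compactly supported $\chi$, replace $g$ by $g+\eta\mathcal D^*\chi$, where $\mathcal D^*$ is the formal adjoint. This remains positive for small $|\eta|$. The integrals of all three kinds of functions are unchanged, and by approximation this includes continuous ones. In particular, the three total masses and all six pairwise curves are unchanged.

On the other hand, $F_\alpha$ changes by $\eta\int\chi\,\mathcal D\varphi$, where
$$\mathcal D\varphi=-\alpha(\alpha-1)p^2\,\frac{(q+px)^{\alpha-1}}{(q+py)^\alpha}\Big[1+\frac{(\alpha-1)px}{q+px}-\frac{\alpha py}{q+py}\Big].$$
This is negative when $y$ is small. Taking a nonzero $\chi\ge0$ supported there and $\eta<0$ strictly increases $F_\alpha$.

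**The case $u=0$.** Here $Q=R$. Represent the triple by the law of $(y,z)=(\mathrm dQ/\mathrm dP,\mathrm dR/\mathrm dP)$ under $P$, which is lognormal on the diagonal. Remove a small mass $\eta$, spread uniformly over $\{(v,v):2\le v\le3\}$, and spread it uniformly over $\{(v,5-v):2\le v\le3\}$.

The marginals are unchanged, so the curves involving $P$ are unchanged. The two curves between $Q$ and $R$ are at most $\eta$ for $t\ge1$ and vanish for $t\ge3/2$. The new triple is therefore admissible when $\eta\le h(3/2)$.

Now $F_\alpha=\mathbb E\,\varphi(y,z)$ with $\varphi(y,z)=(qz+p)^\alpha(qz+py)^{1-\alpha}$. The derivative
$$\partial_y\varphi=-(\alpha-1)p\Big(\frac{qz+p}{qz+py}\Big)^\alpha$$
is strictly decreasing in $z$ when $y>1$. Thus $\varphi(v,v')+\varphi(v',v)>\varphi(v,v)+\varphi(v',v')$ for distinct $v,v'\in[2,3]$. Averaging with $v'=5-v$ shows that $F_\alpha$ strictly increases. ∎
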